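# Quadratic risk versus segmentation error in the selection of the hyperparameters for joint Total-Variation texture segmentation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A common way to segment an image is to estimate maps of local attributes from noisy observations, and then to threshold one of them. For fractal textures, the attributes $\bar x=(\bar h,\bar v)$ are the local regularity and the local log-variance. The observations $\ell=(\ell_j)_j$ are the logarithms of the wavelet leaders at a few octaves $j$, modeled in [1, 2] as
$$\ell=\Phi\bar x+\varepsilon\zeta,\qquad (\Phi x)_j=jh+v,\tag{1}$$
where the Gaussian noise $\zeta$ is correlated across space and scales.

**Penalization.** The joint estimator of Pascal, Pustelnik and Abry [2] is
$$\hat x=(\hat h,\hat v)=\operatorname*{argmin}_{x=(h,v)}\ \tfrac12\|\Phi x-\ell\|^2+\lambda_h\mathrm{TV}(h)+\lambda_v\mathrm{TV}(v),\tag{2}$$
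with isotropic Total Variation and hyperparameters $\Lambda=(\lambda_h,\lambda_v)$. The segmentation is obtained by thresholding $\hat h$ [3]. Total Variation is known to shrink contrasts [4]. This bias is usually corrected by an additional step, such as Bregman iteration or refitting [5, 6].

**Hyperparameter tuning.** Building on [7, 8], Pascal, Vaiter, Pustelnik and Abry [1] select $\Lambda$ by minimizing a Stein Unbiased Risk Estimate (SURE) of the quadratic error on $h$ alone. They obtain good segmentations on two synthetic configurations. The quantity of interest, however, is the misclassified area. For the Lasso, tuning for prediction is known to conflict with support recovery [9]. This raises the question studied here: *for which textures are the hyperparameters that minimize the quadratic risk also good for segmentation?*

**Error bounds.** For a single attribute, the squared error of Total-Variation denoising is at most of order $\varepsilon$, up to logarithms [10, 11]. Faster rates hold for anisotropic penalties and rectangular regions [12, 13]. Convergence of level sets is established in [14, 15] for noise that is small in $L^2$. These results do not describe how the two penalties of (2) interact.

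The natural benchmark for segmentation is $\varepsilon^{4/3}$, the minimax rate for a region with $C^2$ boundary in white noise [16]. The same exponent governs planar interfaces in random fields. Our lower bound borrows two ideas from that literature: choosing perturbations of an interface according to the noise [17], and using the invariance in law of the noise under deformations [18, 19].

**Contributions and outline.** We answer the question for the continuum version of (2), described in Section 2. The answer depends only on signs. For positive octaves, call a texture *concordant* if $\bar h$ and $\bar v$ jump in the same direction across every interface, and *discordant* otherwise. Up to logarithmic factors, we prove the following.

| Texture | Selected $\lambda_h$ | Segmentation error at the selected $\Lambda$ | Segmentation error at the best $\Lambda$ |
|---|---|---|---|
| concordant | $1$ | $\varepsilon^{4/3}$ | $\varepsilon^{4/3}$ |
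| discordant | $\varepsilon^{4/7}$ | $\varepsilon^{8/7}$ | $\varepsilon^{4/3}$ |

Thus a single discordant interface makes risk minimization polynomially suboptimal. In the concordant case, the penalty on the nuisance attribute $v$ exactly cancels the loss of contrast in $h$ when $\lambda_h/\lambda_v$ equals the mean octave.

Section 3 gives upper and lower bounds on both errors, uniformly in $\Lambda$. Section 4 derives the dichotomy for risk minimizers and for SURE. It also shows that a third hyperparameter removes the loss for generic two-region textures. The longer proofs are in the appendices.

## 2 Total-Variation based texture segmentation with correlated noise

This section specifies the model and the two performance criteria.

**Notations.** Images are defined on $\mathbb T=\mathbb R^2/\mathbb Z^2$, and $\|\cdot\|$ is the $L^2$ norm. The area and perimeter of a set $E$ are $|E|$ and $\mathrm{Per}(E)$. We take $\varepsilon$ small and put $L=\log(1/\varepsilon)$. Constants $c,C>0$ depend on the model, but not on $\varepsilon$ or $\Lambda$. We write $X\approx Y$ when $L^{-C}Y\le X\le L^CY$. A quantity is *negligible* if it is $O(\varepsilon^n)$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

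### 2.1 Observation model

The octaves are $J\ge2$ distinct real numbers. Set
$$F_n=\sum_j j^n,\qquad \mathbf G=\Phi^*\Phi=\begin{pmatrix}F_2&F_1\\F_1&F_0\end{pmatrix},\qquad \bar\jmath=F_1/F_0 .$$
We assume $\bar\jmath\neq0$, and denote by $\gamma>0$ the least eigenvalue of $\mathbf G$. In [1], $j\in\{1,2,3\}$ and $\bar\jmath=2$.

**Assumption 1** (Smooth interfaces). Up to additive constants,
$$\bar h=\sum_{k=1}^K a_k1_{\Omega_k},\qquad \bar v=\sum_{k=1}^K b_k1_{\Omega_k},\qquad a_kb_k\ne0,$$
where $K\ge1$ and the open sets $\Omega_k$ have nonempty, pairwise disjoint $C^2$ boundaries.

**Assumption 2** (Short-range Gaussian noise). The noise is $\zeta=\rho_r*W$, where $W$ is an $\mathbb R^J$-valued white noise and $\rho_r=r^{-2}\rho(\cdot/r)$. The kernel $\rho\in C^1_c(\mathbb R^2;\mathbb R^{J\times J})$ has invertible integral, and $r=\varepsilon^\alpha$ for a fixed $\alpha>4/3$.

*Remark 1.* Consider an $n\times n$ image with a correlation length of a fixed number of pixels, and a contrast equal to $n^{-\beta}$ times the noise amplitude. Then $r\asymp1/n$ and $\varepsilon\asymp n^{\beta-1}$. Assumption 2 corresponds to the low-contrast range $1/4<\beta<1$.

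**Definition 1.** Let $s_k=\operatorname{sgn}(a_kb_k)$. The texture is *concordant* if $s_k\bar\jmath>0$ for all $k$, and *discordant* otherwise. The *imbalance* of $\Lambda$ is
$$B(\Lambda)=\max_k|\lambda_h-s_k\bar\jmath\lambda_v|=\begin{cases}\big|\lambda_h-|\bar\jmath|\lambda_v\big|&\text{if concordant,}\\ \lambda_h+|\bar\jmath|\lambda_v&\text{if discordant.}\end{cases}$$

### 2.2 Estimation problem

Problem (2) is strongly convex on $L^2(\mathbb T)^2$ and has a unique solution. The hyperparameters range over
$$\mathcal D=[\varepsilon L^7,\,1/L]^2,$$
which contains every polynomial scaling strictly between the noise level and $1$. The *one-sample quadratic risk* is $\mathcal R(\Lambda)=\|\hat h-\bar h\|^2$.

Let $H_1<\dots<H_M$ be the values of $\bar h$, and let $U_m=\{\bar h>H_m\}$. For thresholds $\mathbf t=(t_1<\dots<t_{M-1})$, the *segmentation error* is the misclassified area
$$\mathcal P(\Lambda,\mathbf t)=\Big|\bigcup_{m<M}\big(\{\hat h>t_m\}\,\triangle\,U_m\big)\Big|.$$
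Thresholds may depend on the data. They are *admissible* if each $t_m$ lies in the middle half of $[H_m,H_{m+1}]$. In that case $|\hat h-\bar h|\ge c$ at every misclassified point, so
$$\mathcal P(\Lambda,\mathbf t)\le C\,\mathcal R(\Lambda).\tag{3}$$

## 3 Error maps

Both errors involve the quantity
$$w(\lambda)=\varepsilon^{4/3}\lambda^{-1/3},$$
which measures how far the noise displaces an estimated interface. We write $\lambda_{\min}=\min(\lambda_h,\lambda_v)$.

### 3.1 Segmentation error

**Theorem 1.** *Under Assumptions 1 and 2, w.o.p. and simultaneously for all $\Lambda\in\mathcal D$,*
$$\mathcal P(\Lambda,\mathbf t)\ge c\,w(\lambda_h)\quad\text{for all }\mathbf t,\qquad \mathcal P(\Lambda,\mathbf t)\le CL^4w(\lambda_{\min})\quad\text{for all admissible }\mathbf t.$$

*Proof.* See Appendix B. ∎

These bounds involve no bias term, and their order does not depend on the signs $s_k$.

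### 3.2 Quadratic risk

**Theorem 2.** *Under Assumptions 1 and 2, w.o.p. and simultaneously for all $\Lambda\in\mathcal D$,*
$$c\,\big(B(\Lambda)^2+w(\lambda_h)\big)\le\mathcal R(\Lambda)\le C\big(B(\Lambda)^2+L^4w(\lambda_{\min})\big).$$
*The same bounds hold for $\mathbb E\,\mathcal R(\Lambda)$.*

*Proof.* See Appendix C. ∎

*Remark 2.* In the variables $h$ and $u=v+\bar\jmath h$, the data term of (2) decouples. When $\lambda_h=|\bar\jmath|\lambda_v$, the penalty is
$$\lambda_v\big[\mathrm{TV}(\bar\jmath h)+\mathrm{TV}(u-\bar\jmath h)\big]\ge\lambda_v\mathrm{TV}(u),$$
with equality when $\bar\jmath h$ and $v$ vary in the same direction. For a given $u$, concordant jumps of $h$ therefore cost nothing. This is the source of the cancellation.

For a discordant two-region texture, raising the upper end of $\mathcal D$ cannot improve the risk.

**Proposition 1.** *If moreover $K=1$ and the texture is discordant, then w.o.p. $\mathcal R(\Lambda)\ge c\min(1,\lambda_h+\lambda_v)^2$ for all $\Lambda\in[\varepsilon L^7,\infty)^2$.*

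*Proof.* See Appendix C. ∎

## 4 Hyperparameter tuning for texture segmentation

We now compare the minimizers of the two error maps. Assumptions 1 and 2 are in force.

### 4.1 Generalized Stein Unbiased Risk Estimate

Let $\mathcal S$ be the covariance of $\varepsilon\zeta$, and let $\mathbf A$ be the first row of $\mathbf G^{-1}\Phi^*$. Thus $\mathbf A\ell$ is the linear regression estimate of $\bar h$. The risk estimate of [1, Theorem 1] reads
$$\widehat R(\Lambda)=\|\hat h-\mathbf A\ell\|^2+2\operatorname{Tr}(\mathcal S\mathbf A^*\partial_\ell\hat h)-\operatorname{Tr}(\mathbf A\mathcal S\mathbf A^*).$$
We evaluate it on the grid $\mathcal D'=\mathcal D\cap\{(|\bar\jmath|2^{-m},2^{-n}):m,n\in\mathbb Z\}$, which has $O(L^2)$ points.

**Proposition 2.** *Let $R_0=\|\mathbf A\ell-\bar h\|^2-\operatorname{Tr}(\mathbf A\mathcal S\mathbf A^*)$, which does not depend on $\Lambda$. With probability tending to one,*
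$$|\widehat R(\Lambda)-R_0-\mathcal R(\Lambda)|\le\mathcal R(\Lambda)/L\qquad\text{for all }\Lambda\in\mathcal D'.$$

*Proof.* See Appendix D. ∎

### 4.2 Segmentation performance of risk minimization

**Theorem 3.** *Let $\widehat\Lambda$ minimize $\mathcal R$ over $\mathcal D$, or $\mathbb E\,\mathcal R$ over $\mathcal D$, or $\widehat R$ over $\mathcal D'$. With probability tending to one, the following hold for all admissible $\mathbf t$.*

1. *For every texture, $\inf_{\Lambda\in\mathcal D}\mathcal P(\Lambda,\mathbf t)\approx\varepsilon^{4/3}$.*
2. *For a concordant texture, $\hat\lambda_h\approx1$, $\big|\hat\lambda_h-|\bar\jmath|\hat\lambda_v\big|\le L^C\varepsilon^{2/3}$, and*
$$\mathcal P(\widehat\Lambda,\mathbf t)\approx\mathcal R(\widehat\Lambda)\approx\varepsilon^{4/3}.$$
3. *For a discordant texture, $\hat\lambda_h\approx\varepsilon^{4/7}$ and*
$$\mathcal P(\widehat\Lambda,\mathbf t)\approx\mathcal R(\widehat\Lambda)\approx\varepsilon^{8/7}.$$

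*The lower bounds on $\mathcal P$ hold for arbitrary thresholds.*

*Proof.* Item 1 follows from Theorem 1, with the upper bound taken at $\lambda_h=\lambda_v=1/L$.

Choose $\Lambda^\circ\in\mathcal D'$ on the ray $\lambda_h=|\bar\jmath|\lambda_v$. Take $\lambda_v\asymp1/L$ in the concordant case and $\lambda_v\asymp\varepsilon^{4/7}$ in the discordant case. Let $\varrho$ equal $\varepsilon^{4/3}$ and $\varepsilon^{8/7}$ respectively. By Theorem 2, $\mathcal R(\Lambda^\circ)$ and its mean are at most $L^5\varrho$.

It follows that $\mathcal R(\widehat\Lambda)\le L^6\varrho$ with probability tending to one. This is immediate for the first rule. It follows from Markov's inequality for the second, and from Proposition 2 for the third. Theorem 2 then gives
$$B(\widehat\Lambda)^2+w(\hat\lambda_h)\le CL^6\varrho .$$
This locates $\widehat\Lambda$ as claimed, since $B\ge\lambda_h$ in the discordant case. Finally, Theorem 1 and (3) give $c\,w(\hat\lambda_h)\le\mathcal P(\widehat\Lambda,\mathbf t)\le C\mathcal R(\widehat\Lambda)$. ∎

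### 4.3 Automated selection of the reference octave

In (1), $v$ is the intercept at octave $0$, which is a convention. One may instead penalize the intercept at octave $j_0$, replacing $\mathrm{TV}(v)$ by $\mathrm{TV}(v+j_0h)$. Call $j_k^\times=-b_k/a_k$ the *crossing octave* of $\partial\Omega_k$. It is the octave at which the scaling laws on the two sides meet.

**Corollary 1.** *Let $\mathcal J$ be a fixed nonempty finite set of reals containing neither $\bar\jmath$ nor any $j_k^\times$. Minimize SURE jointly over $j_0\in\mathcal J$ and $\Lambda\in\mathcal D'$, the grid being built with $\bar\jmath-j_0$ in place of $\bar\jmath$. With probability tending to one, and for admissible thresholds, the selected estimator satisfies:*

- *$\mathcal P\approx\mathcal R\approx\varepsilon^{4/3}$ if some $j_0\in\mathcal J$ separates $\bar\jmath$ from all the crossing octaves;*
- *$\mathcal P\approx\mathcal R\approx\varepsilon^{8/7}$ otherwise.*

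*Proof.* The modified problem is (2) with octaves $j-j_0$ and jumps $(a_k,b_k+j_0a_k)$. It is concordant exactly when $(j_0-j_k^\times)(\bar\jmath-j_0)>0$ for all $k$. The operator $\mathbf A$, hence $R_0$, does not depend on $j_0$. Proposition 2 therefore applies on the union of the grids, and the proof of Theorem 3 concludes. ∎

For two regions with $j_1^\times\ne\bar\jmath$, the pair $\mathcal J=\{\bar\jmath\pm\delta\}$ gives the rate $\varepsilon^{4/3}$ whenever $0<\delta<|j_1^\times-\bar\jmath|$.

## 5 Conclusion

Minimizing the quadratic risk on local regularity tunes the joint estimator at the best segmentation rate exactly when the texture is concordant. Otherwise it loses a factor $\varepsilon^{-4/21}$, which no choice of thresholds recovers. Two practical rules follow: a search over $\Lambda$ should include the ray $\lambda_h=|\bar\jmath|\lambda_v$, and the reference octave should be tuned as well.

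The results take the Gaussian model (1) as given and concern the exact SURE of the continuum estimator. Pixel discretization, Monte Carlo evaluation of SURE, junctions between interfaces and hyperparameters below $\varepsilon L^7$ are not covered. The logarithmic factors have not been optimized.

## Appendix A. Subgradients and noise

### A.1 Subgradients

We use standard properties of Total Variation [20, 21]. For $p\in\partial\mathrm{TV}(0)$, put
$$D_p(u)=\mathrm{TV}(u)-\langle p,u\rangle=\int_{\mathbb R}D_p(1_{\{u>t\}})\,dt .$$
This functional is nonnegative, sublinear and unchanged by adding constants. It vanishes at $u$ exactly when $p\in\partial\mathrm{TV}(u)$. It then vanishes on every set $\{u>t\}$, by lower semicontinuity, and on every nondecreasing Lipschitz function of $u$.

With $\xi=\Phi^*\zeta$, the optimality conditions of (2) are
$$\big(\mathbf G(\hat x-\bar x)\big)_i+\lambda_i\hat p_i=\varepsilon\xi_i,\qquad \hat p_i\in\partial\mathrm{TV}(\hat x_i),\quad i\in\{h,v\}.\tag{4}$$
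Let $\bar u$ be $\bar h$ or $\bar v$, with jumps $c_k=a_k$ or $b_k$. For $p'\in\partial\mathrm{TV}(0)$,
$$D_{p'}(\bar u)=\sum_k|c_k|\Big(\mathrm{Per}(\Omega_k)-\operatorname{sgn}(c_k)\int_{\Omega_k}p'\Big),\tag{5}$$
and each term is nonnegative. Hence $\partial\mathrm{TV}(\bar u)$ depends only on the signs of the jumps. We denote its element of least norm by $p$, or by $p_h$ and $p_v$ when both are needed. The next lemma is essentially known [14, 15].

**Lemma 1.** *There are $\kappa>0$ and $\Theta\ge2$ such that $\|p\|_\infty\le\kappa$, distinct values of $\Theta\bar u$ differ by at least $4\kappa$, and $p\in\partial\mathrm{TV}(\bar u-\mu p)$ for $0\le\mu\le2/\Theta$.*

*Proof.* Extend $\operatorname{sgn}(c_k)$ times the outer normal of $\Omega_k$ to a $C^1$ field of norm at most $1$. Its divergence $p_0$ belongs to $\partial\mathrm{TV}(\bar u)$. Fix $\kappa\ge\|p_0\|_\infty$, choose $\Theta$ as stated, and put
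$$u^*=\mathrm{prox}_{\mathrm{TV}}(\Theta\bar u),\qquad \tilde p=\Theta\bar u-u^*\in\partial\mathrm{TV}(u^*).$$
Since $\Theta\bar u=\mathrm{prox}_{\mathrm{TV}}(\Theta\bar u+p_0)$ and $\mathrm{prox}_{\mathrm{TV}}$ is nonexpansive in $L^\infty$, we have $\|\tilde p\|_\infty\le\kappa$.

For $0\le\mu\le2/\Theta$, the function $\bar u-\mu\tilde p$ is then a nondecreasing Lipschitz function of $u^*$, so it has $\tilde p$ as a subgradient. Monotonicity of $\partial\mathrm{TV}$ gives $\langle p'-\tilde p,\tilde p\rangle\ge0$ for all $p'\in\partial\mathrm{TV}(\bar u)$. Thus $\tilde p=p$. ∎

We use the same $\kappa,\Theta$ for both attributes. For $0\le\mu\le1/\Theta$, $g\in BV$ and $p'\in\partial\mathrm{TV}(0)$,
$$D_p(u^*+g)\le D_p(\bar u-\mu p+g),\qquad D_{p'}(\bar u)\le2D_{p'}(\bar u-\mu p).\tag{6}$$
The first inequality holds because $D_p$ vanishes at $u^*-(\bar u-\mu p)=(\Theta-1)\big(\bar u-\frac{1-\mu}{\Theta-1}p\big)$. For the second, $\bar u$ and $\bar u-\mu p$ have the same level sets over the middle half of each gap between values of $\bar u$.

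### A.2 An anisotropic noise bound

Call a centered Gaussian field $\xi$ *standard* if $\operatorname{Var}\langle\xi,g\rangle\le C\|g\|^2$ for all $g$, and $\operatorname{Var}\xi(y)\le Cr^{-2}$ for all $y$. Both $\xi_h$ and $\xi_v$ are standard. Below, $q\in[1,1/\varepsilon]$ is a power of two.

**Lemma 2.** *For a standard field on $(0,1)^2$, there is a random variable $Z$, with $\mathbb E(Z-L^2)_+$ negligible uniformly in $q$, such that every Lipschitz function $g$ satisfies*
$$|\langle\xi,g\rangle|\le Z\big(q\|\partial_1g\|_1+q^{-1}\|\partial_2g\|_1+q\|g\|_1\big).$$

*Proof.* For $n\ge0$, partition the square into rectangles $Q$ of size $2^{-n}\times2^{-n}q^{-2}$. Let $g_n$ be the piecewise average of $g$, and let $Y_n=\max_Q|Q|^{-1/2}|\int_Q\xi|$. A function $f$ that is constant on these rectangles satisfies $|\langle\xi,f\rangle|\le2^nqY_n\|f\|_1$. Poincaré's inequality gives
$$\|g-g_n\|_1\le2^{-n}\big(\|\partial_1g\|_1+q^{-2}\|\partial_2g\|_1\big).$$
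Writing $g=g_0+\sum_{n\ge1}(g_n-g_{n-1})$ proves the inequality with $Z=3\sum_nY_n$.

Each $Y_n$ is the largest modulus of $4^nq^2$ Gaussian variables with standard deviations at most $C\min(1,2^{-n}/r)$. For $n\le L^{5/4}$, we get $\mathbb E(Y_n-L^{2/3})_+\le C4^nq^2e^{-cL^{4/3}}$, which is negligible. The sum of the remaining $\mathbb EY_n$ is at most $Cr^{-1}\sum_{n>L^{5/4}}2^{-n}\sqrt n$, also negligible. Since $5/4+2/3<2$, the claim follows. ∎

Taking $q=1$ and approximating, we obtain w.o.p.
$$|\langle\xi_i,g\rangle|\le CL^2\big(\mathrm{TV}(g)+\|g\|_1\big)\qquad\text{for all }g\in BV(\mathbb T).\tag{7}$$

### A.3 Stability of level sets

Let $t$ be such that $A=\{u^*>t\}$ has area in $(0,1)$. Such levels form a bounded set. For a set $E$ of finite perimeter, put
$$m=|E\triangle A|,\qquad \beta=D_p(1_E)+\int_{E\triangle A}|u^*-t| .$$
Note that $\mathrm{Per}(A)\le\kappa$ and $\mathrm{Per}(E)\le\beta+\kappa$.

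**Lemma 3.** *There is a random variable $Z_t$, with $\mathbb E(Z_t-CL^2)_+$ negligible uniformly in $t$ and $q$, such that for all $E$,*
$$|\langle\xi_i,1_E-1_A\rangle|\le Z_t\big(q(\sqrt\beta+\beta+m)+q^{-1}\big).$$

*Proof.* Let $f=\Theta\bar u-t=p+u^*-t$. Then
$$\beta=\Big(\mathrm{Per}(E)-\int_Ef\Big)-\Big(\mathrm{Per}(A)-\int_Af\Big).$$
In particular, $A$ minimizes a prescribed-curvature functional with $\|f\|_\infty\le C$.

**Step 1. Uniform regularity.** Planar minimizers of such functionals have $C^1$ boundary [22, Theorems 21.8 and 28.1]. One-sided variations show that the curvature $\mathrm{curv}$ of $\partial A$ lies between the smallest and largest values of $f$ near each point. Thus $\partial A$ is $C^{1,1}$, with curvature bounded uniformly in $t$.

Comparing $A$ with the sets obtained by adding or removing a disk of radius $\varrho$ bounds the length of $\partial A$ in that disk by $\pi\varrho+C\varrho^2$. Fix a small $\varrho$. The squared distance to the center is strictly convex along each arc of $\partial A$ in the disk. Two arcs meeting the concentric disk of radius $\varrho/10$ would have total length at least $3.6\varrho$, which is impossible. Hence every point within $\varrho/10$ of $\partial A$ has a unique projection $\pi_A$ on $\partial A$.

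Fix $d_0$ much smaller than $\varrho$ and than the reach of $\Gamma=\bigcup_k\partial\Omega_k$. Let $d$ be the signed distance to $\partial A$, negative in $A$ and clipped to $[-d_0,d_0]$. The field $z=(1-d^2/d_0^2)\nabla d$ is uniformly Lipschitz, and
$$\operatorname{div}z=\mathrm{curv}\circ\pi_A+O(|d|)\qquad\text{a.e. in the tube }\{|d|<d_0\}.$$

**Step 2. Calibration.** We claim that, a.e. in the tube, $\mathrm{curv}\circ\pi_A\ge f$ outside $A$ and $\mathrm{curv}\circ\pi_A\le f$ inside $A$. Let $u_0$ be the value of $\bar u$ for which $\Theta u_0$ is closest to $t$. By Lemma 1,
$$\{\bar u>u_0\}\subset A\subset\{\bar u\ge u_0\}.$$

If $\pi_A(y)\notin\Gamma$, the curvature at $\pi_A(y)$ is $\Theta u_0-t$, and these inclusions give the claim.

If $\pi_A(y)\in\Gamma$, then locally either the upper side of $\Gamma$ lies in $A$, or its lower side lies outside $A$. The two curves are therefore tangent, and $y$ is on the upper side exactly when $y\in A$. The curvature bounds of Step 1 give the claim.

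Let $\nu_E$ be the outer normal of $E$, and define
$$\Xi=\int_{\partial^*E}(1-z\cdot\nu_E),\qquad I=\int_{E\triangle A}|d| .$$
The divergence theorem gives $\beta=\Xi+\int(1_E-1_A)(\operatorname{div}z-f)$. Using the claim in the tube, and $|d|=d_0$ elsewhere, we obtain
$$\Xi\le\beta+CI.\tag{8}$$

**Step 3. Localization.** Let $\mathcal T(g)=\int\sqrt{|Dg|^2-(z\cdot Dg)^2}$, a seminorm on $BV$. Cover $\{|d|\le d_0/2\}$ by tubular charts whose first coordinate runs along $\partial A$. Cover the rest of $\mathbb T$ by small squares contained in $\{|d|>d_0/4\}$. The number of charts $\Psi_n:(0,1)^2\to\mathbb T$ and their bi-Lipschitz constants are uniformly bounded. Take a subordinate, uniformly Lipschitz partition of unity $(\chi_n)$.

In tubular charts $\partial_1\Psi_n\perp z$, and in the others $|z|\le15/16$. For smooth $g$, the compactly supported functions $g_n=(\chi_ng)\circ\Psi_n$ therefore satisfy
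$$\|\partial_1g_n\|_1\le C\big(\mathcal T(g)+\|g\|_1\big),\qquad\|\partial_2g_n\|_1\le C\big(\mathrm{TV}(g)+\|g\|_1\big).$$
Apply Gagliardo's inequality $\|g_n\|^2\le\|\partial_1g_n\|_1\|\partial_2g_n\|_1$, and apply Lemma 2 to the standard fields $(\xi_i\circ\Psi_n)|\det D\Psi_n|$. This yields
$$\|g\|^2\le C\big(\mathcal T(g)+\|g\|_1\big)\big(\mathrm{TV}(g)+\|g\|_1\big),\tag{9}$$
$$|\langle\xi_i,g\rangle|\le Z\big(q\mathcal T(g)+q\|g\|_1+q^{-1}\mathrm{TV}(g)\big),\tag{10}$$
with $\mathbb E(Z-CL^2)_+$ negligible. Both inequalities extend to $BV$ by mollification and Reshetnyak's continuity theorem [20, Theorem 2.39].

**Step 4. Elimination of $I$.** Take $g=d\,(1_E-1_A)$, so that $\|g\|_1=I\le Cm$. Since $d=0$ on $\partial A$,
$$Dg=d\,D1_E+(1_E-1_A)\nabla d .$$
Both $d^2$ and $1-(z\cdot\nu_E)^2$ are at most $C(1-z\cdot\nu_E)$. Also $|\nabla d|^2-(z\cdot\nabla d)^2\le Cd^2$. Hence $\mathcal T(g)\le C(\Xi+I)$. Moreover,
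$$\mathrm{TV}(g)\le m+\int_{\partial^*E}|d|\le m+d_0\Xi+\int(1_E-1_A)\operatorname{div}(|d|z)\le C(\Xi+m).$$
By (9),
$$I^2\le m\|g\|^2\le Cm(\Xi+I)(\Xi+m).$$
If $I\ge\beta$, then (8) gives $\Xi\le CI\le Cm$, so $I\le Cm^2$. In all cases, $\Xi\le C(\beta+m^2)$.

Finally, $\mathcal T(1_A)=0$, and Cauchy–Schwarz gives
$$\mathcal T(1_E)\le\sqrt{2\,\Xi\,\mathrm{Per}(E)}\le C(\sqrt\beta+\beta+m).$$
Applying (10) to $1_E-1_A$ concludes. ∎

**Proposition 3.** *W.o.p., for all $i\in\{h,v\}$, $\lambda\in[\varepsilon L^7,1/L]$, $\mu\in[0,1/\Theta]$ and $g\in BV$,*
$$\varepsilon|\langle\xi_i,g\rangle|\le\frac\lambda2\Big(D_{p_i}(\bar x_i-\mu p_i+g)+\|g\|^2\Big)+CL^4w(\lambda).$$

*Proof.* Take $\bar u=\bar x_i$. Let $A_t=\{u^*>t\}$ and $E_t=\{u^*+g>t\}$, with associated quantities $m_t$ and $\beta_t$. Then $g=\int(1_{E_t}-1_{A_t})\,dt$, and
$$X:=\int\beta_t\,dt=D_p(u^*+g)+\tfrac12\|g\|^2,\qquad\int m_t\,dt=\|g\|_1\le\sqrt{2X}.$$

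Consider first the levels where $|A_t|\in\{0,1\}$ or $\beta_t>1$. There, $\mathrm{Per}(E_t)+\mathrm{Per}(A_t)\le C(\beta_t+m_t)$. By (7), they contribute at most $CL^2(X+\sqrt X)$ to $|\langle\xi_i,g\rangle|$.

For the other levels, take for $Z_t$ the best constant in Lemma 3. It is jointly measurable, since it can be computed over polygons with rational vertices. By Fubini's theorem and Markov's inequality, w.o.p. $\int(Z_t-CL^2)_+\,dt\le\varepsilon^2$ for each of the $O(L)$ values of $q$. These levels then contribute at most $CL^2(q\sqrt X+q^{-1})+4q\varepsilon^2$. Altogether,
$$|\langle\xi_i,g\rangle|\le CL^2\big(q\sqrt X+X+q^{-1}\big).$$
Choose $q\asymp(\lambda/\varepsilon)^{1/3}$, so that $\varepsilon/q\asymp\varepsilon^2q^2/\lambda\asymp w(\lambda)$. Young's inequality, the relation $\varepsilon L^2=o(\lambda)$ and (6) give the result. ∎

## Appendix B. Proof of Theorem 1

We work on the events of (7) and Proposition 3. Let $\sigma_\delta:\mathbb R^2\to\mathbb R^2$ soft-threshold coordinate $i$ at level $\delta/\sqrt{G_{ii}}$. If $g=\sigma_\delta(x)$ and $g_i\ne0$, then
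$$\operatorname{sgn}(g_i)\big(\mathbf G(x-g)\big)_i\ge\delta\sqrt{G_{ii}}\,\big(1-|F_1|/\sqrt{F_0F_2}\big).$$
Since $F_1^2<F_0F_2$, there is $c_0>0$ such that
$$\mathbf Gx\cdot g\ge\gamma|g|^2+c_0\delta|g|_1 .\tag{11}$$

### B.1 Upper bound

Let $g=\sigma_\delta(\hat x-\bar x)$ with $\delta=\kappa/(c_0L)$. We use the classical inequality [23]
$$\mathrm{TV}(\bar x_i+g_i)+\mathrm{TV}(\hat x_i-g_i)\le\mathrm{TV}(\bar x_i)+\mathrm{TV}(\hat x_i).$$
For smooth functions, it holds because the gradients on the left are complementary convex combinations of those on the right. The general case follows by approximation. Consequently,
$$\langle\hat p_i,g_i\rangle\ge\mathrm{TV}(\hat x_i)-\mathrm{TV}(\hat x_i-g_i)\ge D_{p_i}(\bar x_i+g_i)-\kappa\|g_i\|_1 .$$
Test (4) with $g$, and use (11) and $\kappa\lambda_i\le c_0\delta$:
$$\gamma\|g\|^2+\sum_i\lambda_iD_{p_i}(\bar x_i+g_i)\le\varepsilon\langle\xi,g\rangle .$$
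Proposition 3 with $\mu=0$ gives $\|g\|^2\le CL^4w(\lambda_{\min})$. For admissible thresholds, $|g_h|\ge c$ at every misclassified point, because $\delta\to0$. This proves the upper bound.

### B.2 Lower bound

**Step 1. Level sets are almost minimizers.** Test (4) with $g=\sigma_\delta(\hat x)$. Since $\langle\hat p_i,g_i\rangle=\mathrm{TV}(g_i)$, (7) and (11) give
$$c_0\delta\|g\|_1+\sum_i\lambda_i\mathrm{TV}(g_i)\le C\|g\|_1+C\varepsilon L^2\sum_i\mathrm{TV}(g_i).$$
Thus $g=0$ when $\delta$ is a large constant, and
$$\|\hat x\|_\infty\le C\qquad\text{for all }\Lambda\in[\varepsilon L^7,\infty)^2.\tag{12}$$

Put $\mathcal E_\lambda(E)=\lambda\,\mathrm{Per}(E)-\varepsilon\int_E\xi_h$. Every level set $F=\{\hat h>t\}$ satisfies $D_{\hat p_h}(1_F)=0\le D_{\hat p_h}(1_E)$. By (4) and (12),
$$\mathcal E_{\lambda_h}(F)\le\mathcal E_{\lambda_h}(E)+C|E\triangle F|\qquad\text{for all }E.\tag{13}$$
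Let $U=U_1$. Taking $E=U$ and using (7), we see that $|F\triangle U|\le\varepsilon$ implies $\mathrm{Per}(F)\le2\,\mathrm{Per}(U)$.

It suffices to show that (13) forces $|F\triangle U|\ge c\,w(\lambda_h)$.

**Step 2. Deformations.** Fix $\lambda\in[\varepsilon L^7,1/L]$ and a small constant $\eta>0$. The constants below do not depend on $\eta$. With $w=w(\lambda)$, set
$$l=\varepsilon^{2/3}\lambda^{1/3},\qquad\tau=\eta^2w,\qquad\theta=\tau/l .$$
Then $r\ll\tau\ll l$, and
$$\varepsilon\sqrt\theta=\eta w,\qquad\lambda\theta^2=\eta^4w,\qquad\varepsilon\theta L^2\le\eta^2w.\tag{14}$$

Take $N\asymp1/l$ disjoint disks of radius $l$ centered at points $y_n\in\partial U$, with outer normals $\nu_n$. Let $0\le\psi\le1$ be smooth, supported in the unit disk, and equal to $1$ on the disk of radius $1/2$. For $\omega\in\{\pm1\}^N$, define
$$T_\omega(y)=y+\tau\sum_n\omega_n\,\psi\big((y-y_n)/l\big)\,\nu_n .$$
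This diffeomorphism preserves each disk, and $\|DT_\omega-\mathrm{Id}\|_\infty\le C\theta$.

Let $\mathcal F$ be the class of sets with $\mathrm{Per}(F)\le2\,\mathrm{Per}(U)$ and $|F\triangle U|\le\eta^2\tau$. For $F\in\mathcal F$, we have $|T_\omega F\triangle U|\le C\tau$. Put
$$V=\inf_{F\in\mathcal F}\mathcal E_\lambda(F),\qquad V_\omega=\inf_{F\in\mathcal F}\mathcal E_\lambda(T_\omega F),\qquad\bar V_\omega=\mathbb EV_\omega .$$

**Step 3. A fixed deformation costs little.** Write $\langle\xi_h,g\rangle=\langle W,\varphi_r*g\rangle$, where $\varphi_r=r^{-2}\varphi(\cdot/r)$, $\varphi\in C^1_c(\mathbb R^2;\mathbb R^J)$ and $\int\varphi\ne0$.

Let $J_\omega=\det DT_\omega$. The map $f\mapsto\sqrt{J_\omega}\,f\circ T_\omega$ is an isometry of $L^2$. Hence the process $F\mapsto\int_{T_\omega F}\xi_h$ has the law of $F\mapsto\langle W,\mathbf K_\omega1_F\rangle$, where $\mathbf K_\omega$ has kernel
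$$\sqrt{J_\omega(y)}\,J_\omega(y')\,\varphi_r(T_\omega y-T_\omega y').$$
This kernel differs from $\varphi_r(y-y')$ by at most $C\theta r^{-2}1_{\{|y-y'|\le Cr\}}$. By Schur's test, the difference generates $\theta$ times a standard field. Lemma 2 with $q=1$ gives
$$\bar V_\omega\le\mathbb E\inf_{F\in\mathcal F}\Big(\lambda\,\mathrm{Per}(T_\omega F)-\varepsilon\int_F\xi_h\Big)+C\varepsilon\theta L^2 .$$

For a unit vector $e$ and any vector $e'$, we have $|e+e'|+|e-e'|\le2+|e'|^2$. Applied to tangent vectors, this gives
$$\mathrm{Per}(T_\omega F)+\mathrm{Per}(T_{-\omega}F)\le(2+C\theta^2)\,\mathrm{Per}(F).$$
By (14), we conclude that
$$\tfrac12(\bar V_\omega+\bar V_{-\omega})\le\mathbb EV+C\eta^2w.\tag{15}$$

**Step 4. A deformation adapted to the noise gains more.** Write $1_{T_\omega U}=f_0+\sum_{n=1}^N\omega_nf_n$, with functions $f_n$ independent of $\omega$. For $n\ge1$, $f_n=1/2$ on a strip along $\partial U$ of length $cl$ and width $\tau\gg r$. Since $\int\varphi\neq0$, we have $\operatorname{Var}\langle\xi_h,f_n\rangle\ge c\tau l$. With $\omega_n^*=\operatorname{sgn}\langle\xi_h,f_n\rangle$, there is thus $c_1>0$ such that
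$$\varepsilon\,\mathbb E\int_{T_{\omega^*}U}\xi_h\ge c\,\varepsilon N\sqrt{\tau l}\ge c_1\eta w.\tag{16}$$

The variable $Y_\omega=V_\omega+\varepsilon\int_{T_\omega U}\xi_h$ has mean $\bar V_\omega$. It is an infimum of affine functions of $W$ with slopes at most $C\varepsilon\eta\sqrt\tau$. Gaussian concentration over the $2^N$ sign patterns gives
$$\mathbb E\max_\omega(Y_\omega-\bar V_\omega)\le C\varepsilon\eta\sqrt{\tau N}\le C\eta^2w.\tag{17}$$
The law of $\omega^*$ is invariant under $\omega\mapsto-\omega$. Combining (15)–(17),
$$\mathbb E\min_\omega V_\omega\le\mathbb EV_{\omega^*}\le\mathbb EV-c_1\eta w+C\eta^2w .$$

**Step 5. Conclusion.** Adding $\varepsilon\int_U\xi_h$ to both terms shows that $\min_\omega V_\omega-V$ is $C\varepsilon\sqrt\tau$-Lipschitz in $W$. For small $\eta$, it is therefore at most $-c_1\eta w/2$, except with the negligible probability $e^{-c/l}$. On this event there is a set $E$ with
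$$\mathrm{Per}(E)\le C,\qquad|E\triangle U|\le C\eta^2w,\qquad\mathcal E_\lambda(E)\le V-c_1\eta w/3 .$$
By a union bound, w.o.p. this holds for all $\lambda$ in an $\varepsilon^2$-net of $[\varepsilon L^7,1/L]$.

Given $\lambda_h$, take the nearest $\lambda$ in the net. If a level set $F$ of $\hat h$ satisfied $|F\triangle U|\le\eta^4w$, it would belong to $\mathcal F$ by Step 1. Then (13) would give $c_1\eta w/3\le C\eta^2w+C\varepsilon^2$, which is false for small $\eta$ and $\varepsilon$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

**Upper bound.** Let $x^\circ=(\bar h,\ \bar v-\lambda_vp_v/F_0)$ and $e=\hat x-x^\circ$. By Lemma 1, $p_i\in\partial\mathrm{TV}(x_i^\circ)$. Equations (4) become
$$\begin{aligned}(\mathbf Ge)_h+\lambda_h(\hat p_h-p_h)&=\varepsilon\xi_h-(\lambda_hp_h-\bar\jmath\lambda_vp_v),\\(\mathbf Ge)_v+\lambda_v(\hat p_v-p_v)&=\varepsilon\xi_v .\end{aligned}$$
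For a concordant texture, (5) shows that $p_v=\operatorname{sgn}(\bar\jmath)\,p_h$. In both cases, therefore, $\|\lambda_hp_h-\bar\jmath\lambda_vp_v\|\le\kappa B$, where $B=B(\Lambda)$. Testing with $e$ gives
$$\gamma\|e\|^2+\sum_i\lambda_i\big(D_{p_i}(\hat x_i)+D_{\hat p_i}(x_i^\circ)\big)\le\varepsilon\langle\xi,e\rangle+\kappa B\|e\| .$$
Apply Proposition 3 with $g=e_i$, then Young's inequality and (6). We obtain
$$\|e\|^2+\sum_i\lambda_iD_{\hat p_i}(\bar x_i)+\varepsilon|\langle\xi,e\rangle|\le C\big(B^2+L^4w(\lambda_{\min})\big).\tag{18}$$
Since $e_h=\hat h-\bar h$, this contains the upper bound.

**Lower bound.** Theorem 1 and (3) give $\mathcal R\ge c\,w(\lambda_h)\ge c\,\varepsilon^{4/3}$. Eliminating $\hat v$ from (4) gives
$$(F_2-\bar\jmath F_1)(\hat h-\bar h)+\lambda_h\hat p_h-\bar\jmath\lambda_v\hat p_v=\varepsilon(\xi_h-\bar\jmath\xi_v).\tag{19}$$
Test this with $\operatorname{sgn}(a_k)1_{\Omega_k}$. By (5), the two subgradient terms sum to
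$$(\lambda_h-s_k\bar\jmath\lambda_v)\,\mathrm{Per}(\Omega_k)+O\Big(\sum_i\lambda_iD_{\hat p_i}(\bar x_i)\Big).$$
Maximize over $k$, and use (7), (18) and $w(\lambda_{\min})\le\varepsilon$. This yields
$$B\le C\big(\sqrt{\mathcal R}+B^2+L^4\varepsilon\big).$$
Since $B\le C/L$ and $L^4\varepsilon=o(\sqrt{\mathcal R})$, we get $B^2\le C\mathcal R$.

**Expectations.** We always have $\|\hat x\|\le C\|\ell\|$, and the moments of $\|\zeta\|$ grow polynomially in $1/\varepsilon$. Exceptional events therefore contribute negligibly to the means of $\mathcal R$ and $\langle\xi,e\rangle$. This proves Theorem 2. ∎

**Proof of Proposition 1.** Now let $e=\hat x-\bar x$, which is bounded by (12). Testing (4) with $e_i$ and using (7),
$$\begin{aligned}\lambda_i\langle\hat p_i,\bar x_i\rangle&=\lambda_i\mathrm{TV}(\hat x_i)+\langle(\mathbf Ge)_i-\varepsilon\xi_i,e_i\rangle\\&\ge\tfrac12\lambda_i\mathrm{TV}(\hat x_i)+G_{ii}\|e_i\|^2-C\|e_h\|-C\varepsilon L^2 .\end{aligned}$$
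As $\bar x_i$ is not constant, Poincaré's inequality gives $\mathrm{TV}(\hat x_i)+\|e_i\|\ge c$. The right-hand side is thus at least $c\min(1,\lambda_i)-C\|e_h\|$.

Test (19) with $\operatorname{sgn}(a_1)1_{\Omega_1}$. By discordance, the subgradient terms sum to
$$\frac{\lambda_h\langle\hat p_h,\bar h\rangle}{|a_1|}+\frac{|\bar\jmath|\,\lambda_v\langle\hat p_v,\bar v\rangle}{|b_1|}.$$
The other terms are $O(\|e_h\|+\varepsilon L^2)$. Hence $\|e_h\|\ge c\min(1,\lambda_h+\lambda_v)$. ∎

## Appendix D. Proof of Proposition 2

Let $\mathbf K$ be convolution by $\rho_r$. It is Hilbert–Schmidt, with operator norm at most $C$, and $\mathcal S=\varepsilon^2\mathbf K\mathbf K^*$. By monotonicity, solutions for two observations satisfy
$$\gamma\|\hat x-\hat x'\|^2\le\langle\ell-\ell',\Phi(\hat x-\hat x')\rangle.\tag{20}$$
Thus $\hat x$ is Lipschitz in $\ell$. It is almost surely Gateaux differentiable along the closed range of $\mathbf K$ [24, Section 5.11], so $\widehat R$ is well defined.

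Let $\nabla$ denote the derivative with respect to $W$, and $\nabla^*$ its adjoint, the Gaussian divergence. Expanding the square in $\widehat R$ gives
$$\widehat R-R_0-\mathcal R=-2\varepsilon\,\nabla^*Y,\qquad Y=\mathbf K^*\mathbf A^*(\hat h-\bar h).$$
As in [25], we use the second-order Stein inequality [26, Proposition 1.3.1]:
$$\mathbb E(\nabla^*Y)^2\le\mathbb E\|Y\|^2+\mathbb E\|\nabla Y\|_{\mathrm{HS}}^2 .$$

Differentiate (20) along an orthonormal basis of directions for $W$, sum, and integrate by parts. This gives
$$\gamma\,\mathbb E\|\nabla\hat x\|_{\mathrm{HS}}^2\le\varepsilon\,\mathbb E\langle\xi,\hat x\rangle=\varepsilon\,\mathbb E\langle\xi,\hat x-x^\circ\rangle .$$
By (18) and $w(\lambda_{\min})\le\varepsilon$,
$$\mathbb E(\widehat R-R_0-\mathcal R)^2\le C\varepsilon^2(B^2+L^4\varepsilon)\le CL^4\varepsilon^{1/3}\big(B^2+\varepsilon^{4/3}\big)^2 .$$
Theorem 2 gives $\mathcal R\ge c(B^2+\varepsilon^{4/3})$ w.o.p. By Chebyshev's inequality and a union bound over $\mathcal D'$, the claim fails with probability at most $CL^8\varepsilon^{1/3}$. ∎
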